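\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\pk}{p_{kde}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof That Gaussian Mixtures Can Be Learned\\ with Arbitrary Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin and Sinha showed that, for fixed $k$, the parameters of a mixture of $k$ identical spherical Gaussians in $\R^n$ can be learned in polynomial time, however close the means are. We give a short proof of their theorem. The difficulty is to show that mixtures with close densities have close parameters. We do this by integrating the two mixing measures against the function $\prod_j\bigl(1-e^{-|x-\nu_j|^2/4k\sigma^2}\bigr)$, which vanishes exactly at the true means $\nu_j$. Multiplied out, it is a constant plus a signed sum of Gaussians that are wider than the components, so the Cauchy--Schwarz inequality bounds the difference of the integrals by the $L^2$ distance between the densities. No reduction to one dimension, Fourier transform, Hermite expansion or polynomial interpolation is needed. The proof applies to the original algorithm, recovers means and mixing weights together, and lowers the exponent in the sample size from $O(k^3)$ to $O(k^2)$. The same inequality handles an unknown variance.
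\end{abstract}

\section{Introduction}

Estimating the parameters of a Gaussian mixture from a sample is a problem that dates from Pearson~\cite{pearson}. The first polynomial time algorithms in high dimension, beginning with Dasgupta~\cite{dasgupta} and including the spectral method of Vempala and Wang~\cite{vw}, required the distance between the means to grow with the dimension $n$ or the number of components $k$. Belkin and Sinha~\cite{bs} removed this requirement for a fixed number of identical spherical components, and Kalai, Moitra and Valiant~\cite{kmv} removed it for two arbitrary components. The general case was settled, with considerably more machinery, in~\cite{mv,bs2}. The spectral algorithm of Hsu and Kakade~\cite{hk} is simple, but needs linearly independent means.

The algorithm of~\cite{bs} projects the data to $k$ dimensions, forms a kernel density estimate, and searches a grid for the mixture nearest to that estimate in $L^2$. Most of its analysis goes into a lower bound on the $L^2$ distance between two mixtures. The bound is obtained by finding a good line, comparing norms before and after projection onto it, expanding a Fourier transform at the origin, estimating minors of a Vandermonde matrix, and passing from a large derivative to a large function value.

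The most direct later arguments that we know of integrate polynomials against the mixing measures. Wu and Yang~\cite{wy} estimate moments on the line with Hermite polynomials and compare measures by polynomial interpolation. Doss, Wu, Yang and Zhou~\cite{dwyz} lift this to $\R^n$ through one-dimensional projections. Nguyen, Le, Rinaldo and Ho~\cite{nlrh} work in $\R^n$ and bound the Hellinger distance from below, by constructing interpolating polynomials, applying the inverse heat operator to them and bounding the result. Gassiat and Naulet~\cite{gn} bound the least eigenvalue of a Gaussian kernel matrix, which amounts to an $L^2$ bound, by estimating tensor norms of Lagrange polynomials. These papers obtain sharper exponents than we do. In each of them one must build suitable polynomials and then control the cost of undoing the Gaussian convolution on them.

In this paper we choose a test function for which there is nothing to undo. We replace the usual factor $|x-\nu_j|^2$ by $1-e^{-|x-\nu_j|^2/4k\sigma^2}$. A product of Gaussians is a Gaussian, and a wide Gaussian is a convolution of two narrower ones. These two facts and the Cauchy--Schwarz inequality prove the lower bound (Theorem~\ref{thm:lower}). One more inequality then gives both the means and the weights (Corollary~\ref{cor:mass}). The rest is routine, and is proved in full from the inequalities of Weyl, Bernstein and McDiarmid.

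Testing a positive measure against a nonnegative function that vanishes on the atoms, or against a minorant of an indicator, is a classical device from the moment problem~\cite{ks}. It is also standard in super-resolution. There Morgenshtern and Cand\`es~\cite{mc} use products of factors of the form $1-\cos$, the trigonometric analogue of our function, while \cite{srr,ettt} construct test functions for the Gaussian kernel on the line from Chebyshev systems. A conclusion of the same kind as Corollary~\ref{cor:mass} appears in~\cite{ettt}. Our contribution is the explicit Gaussian product and the proof that it yields, which we have not seen elsewhere.

\section{Outline of the argument}\label{sec:outline}

Let $p=\sum_{i=1}^k\alpha_i\,\mathcal N(\mu_i,\sigma^2I)$, where $\mu_i\in[-1,1]^n$, $\alpha_i\ge\amin$, and $|\mu_i-\mu_j|\ge d_{\min}$ for $i\neq j$. Here $|\cdot|$ is the Euclidean norm. As in the main theorem of~\cite{bs}, $\sigma$ is known and the accuracy satisfies $0<\epsilon\le d_{\min}/2$. We may assume\footnote{For $k\ge2$ we have $\epsilon\le d_{\min}/2\le\sqrt n$, so replacing a larger $\epsilon$ by $1/2$ changes only the constants in the exponents.} that $\epsilon\le1/2$. Put
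\[
m=\min(n,k),\qquad \bar\sigma=\max(1,\sigma),\qquad \Lambda=nk\bar\sigma/\epsilon\ \ge 2 .
\]
All constants in $O(\cdot)$ are absolute.

Write $\phi_v$ for the density of $\mathcal N(0,vI)$ on $\R^m$, and $K_z=\phi_{\sigma^2}(\cdot-z)$. A probability measure $Q$ on $\R^m$ defines the mixture $p_Q=Q*\phi_{\sigma^2}$. We scale the $L^2$ inner product as $\langle f,g\rangle=(4\pi\sigma^2)^{m/2}\int fg$, and write $\|\cdot\|$ for its norm. From $\phi_v*\phi_w=\phi_{v+w}$ we get
\begin{equation}\label{eq:gram}
\|\phi_v\|=(\sigma^2/v)^{m/4},\qquad \|K_z\|=1,\qquad
\|K_y-K_z\|^2=2-2e^{-|y-z|^2/4\sigma^2}\le |y-z|^2/\sigma^2 .
\end{equation}

The algorithm is that of~\cite{bs}, with the kernel, the grid and the splitting of the sample made explicit.

\medskip
\noindent{\bf Parameters:} $\amin,\sigma,k$, a bandwidth $h$ and a grid step $G$.\\
{\bf Input:} $\epsilon$ and $2N$ independent points drawn from $p$.\\
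{\bf Output:} estimates $(\hat\mu_i,\hat\alpha_i)$, $i=1,\dots,k$.

\smallskip
{\bf Step 1.} (Projection). Let the columns of the $n\times m$ matrix $V$ be the top $m$ right singular vectors of the matrix whose rows are the first $N$ points. Apply $V^T$ to the other $N$ points to get $Y_1,\dots,Y_N\in\R^m$.

{\bf Step 2.} (Density estimate). Let $\pk=\frac1N\sum_t\phi_{h^2}(\cdot-Y_t)$.

{\bf Step 3.} (Search). Let $Z_G=(G\mathbb Z)^m\cap[-\sqrt n,\sqrt n]^m$. Let $M_G$ be the set of probability measures $\sum_{i=1}^k\beta_i\delta_{z_i}$ with $z_i\in Z_G$ and each $\beta_i$ a multiple of $1/\lceil1/G\rceil$. Find
\begin{equation}\label{eq:search}
\sum_{i=1}^k\hat\alpha_i\delta_{\hat\nu_i}\in\argmin_{Q\in M_G}\|p_Q-\pk\|,
\end{equation}
and return $\hat\mu_i=V\hat\nu_i$ and $\hat\alpha_i$.

\medskip
Given $V$, the $Y_t$ are an independent sample from $p_P$, where $P=\sum_i\alpha_i\delta_{\nu_i}$ and $\nu_i=V^T\mu_i$. The analysis uses the increasing function $s$ and the constants
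\begin{equation}\label{eq:constants}
s(t)=1-e^{-t^2/4k\sigma^2}\quad(t\ge0),\qquad A=2^kk^{k/4},\qquad
\rho=\frac{\epsilon^2}{8k}\le\frac{\epsilon}{16},\qquad
\eta=\frac{\epsilon\,\amin\,s(\rho)^k}{16A}.
\end{equation}
Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $s(\rho)\ge\rho^2/(8k\bar\sigma^2)$, and so $\eta\ge\amin\Lambda^{-O(k)}$. The proof has three parts.
\begin{enumerate}
\item The projection moves each mean by at most $\epsilon/2$ (Lemma~\ref{lem:svd}).
\item If $\|p_Q-p_P\|\le4\eta$, then $Q$ puts mass about $\alpha_i$ within distance $\rho$ of each $\nu_i$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:mass}).
\item The search finds such a $Q$, because both $\pk$ and some mixture on the grid are within $\eta$ of $p_P$ (Lemmas~\ref{lem:upper} and~\ref{lem:kde}).
\end{enumerate}

\section{Main Results}

We begin with the projection. The step is due to Vempala and Wang~\cite{vw}, and the argument below is the standard one; see also~\cite{dwyz}.

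\begin{lemma}[Reduction from $\R^n$ to $\R^m$]\label{lem:svd}
There is an absolute constant $C$ such that, if $N\ge\amin^{-2}\Lambda^{C}\log(2/\delta)$, then with probability at least $1-\delta/2$ we have $|\mu_i-V\nu_i|\le\epsilon/2$ for all $i$. In that case $|\nu_i-\nu_j|\ge d_{\min}-\epsilon\ge\epsilon$ for $i\ne j$.
\end{lemma}

\begin{proof}
If $m=n$ then $V\nu_i=\mu_i$, so let $m=k<n$. For $X\sim p$, the matrix $\Sigma=\E XX^T=\sigma^2I+\sum_i\alpha_i\mu_i\mu_i^T$ has $(k+1)$-th largest eigenvalue $\sigma^2$. Let $\hat\Sigma$ be its empirical version, whose top $k$ eigenvectors are the columns of $V$, and put $\xi=\amin\epsilon^2/8$.

The coordinates of $X$ have subgaussian norm $O(\bar\sigma)$. By Bernstein's inequality for products of subgaussian variables~\cite[Lemma 2.7.7 and Corollary 2.8.3]{vershynin}, each entry of $\hat\Sigma-\Sigma$ exceeds $t\in(0,1]$ in absolute value with probability at most $2e^{-cNt^2/\bar\sigma^4}$, where $c>0$ is absolute. With $t=\xi/n$, a union bound gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le\xi$ with probability at least $1-\delta/2$. The ordered eigenvalues of $\hat\Sigma$ and $\Sigma$ then differ by at most $\xi$ (Weyl's inequality). So every unit vector $w$ orthogonal to the columns of $V$ satisfies
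\[
\sigma^2+\alpha_i(w^T\mu_i)^2\le w^T\Sigma w\le w^T\hat\Sigma w+\xi\le\lambda_{k+1}(\hat\Sigma)+\xi\le\sigma^2+2\xi .
\]
Thus $|w^T\mu_i|\le\epsilon/2$ for all such $w$, which is the claim.
\end{proof}

Next comes the lower bound. For a finite set $S\subset\R^m$ define
\[
F_S(x)=\prod_{y\in S}s(|x-y|)=\prod_{y\in S}\Bigl(1-e^{-|x-y|^2/4k\sigma^2}\Bigr).
\]

\begin{theorem}[Lower bound in $\R^m$]\label{thm:lower}
For any two probability measures $P,Q$ on $\R^m$ and any set $S$ of at most $k$ points,
\[
\Bigl|\int F_S\,d(P-Q)\Bigr|\le A\,\|p_P-p_Q\| .
\]
\end{theorem}

\begin{proof}
Multiply out the product. The constant term integrates to zero. The term indexed by a nonempty subset $J\subseteq S$, with centroid $a$, is
\[
\pm\exp\Bigl(-\sum_{y\in J}\frac{|x-y|^2}{4k\sigma^2}\Bigr)=c\,e^{-|x-a|^2/2v},
\qquad\text{where } |c|\le1\text{ and } v=\frac{2k\sigma^2}{|J|}\in[2\sigma^2,2k\sigma^2].
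\]
Since $\phi_v=\phi_{\sigma^2}*\phi_{v-\sigma^2}$,
\[
\int e^{-|x-a|^2/2v}\,d(P-Q)(x)=\Bigl(\frac{v}{2\sigma^2}\Bigr)^{m/2}\bigl\langle p_P-p_Q,\ \phi_{v-\sigma^2}(\cdot-a)\bigr\rangle .
\]
By~\eqref{eq:gram} and $v-\sigma^2\ge v/2$ we have $\|\phi_{v-\sigma^2}\|\le(2\sigma^2/v)^{m/4}$. By Cauchy--Schwarz, each of the fewer than $2^k$ terms therefore contributes at most $(v/2\sigma^2)^{m/4}\|p_P-p_Q\|\le k^{k/4}\|p_P-p_Q\|$.
\end{proof}

Taking for $S$ all of the means, and all but one of them, locates the mass of $Q$.

\begin{corollary}[Means and weights]\label{cor:mass}
Let $P=\sum_{i=1}^k\alpha_i\delta_{\nu_i}$ with $\alpha_i\ge\amin$ and $|\nu_i-\nu_j|\ge\epsilon$ for $i\ne j$. Let $B_i$ be the closed ball of radius $\rho$ about $\nu_i$. If $Q$ is any probability measure with $\|p_P-p_Q\|\le4\eta$, then
\[
Q\Bigl(\R^m\setminus\bigcup_iB_i\Bigr)\le\frac{\epsilon\,\amin}4
\qquad\text{and}\qquad Q(B_i)\ge(1-\epsilon)\alpha_i\quad\text{for all }i.
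\]
Consequently $|Q(U_i)-\alpha_i|\le\epsilon$ for any disjoint Borel sets $U_i\supseteq B_i$, $i=1,\dots,k$.
\end{corollary}

\begin{proof}
Let $F=F_{\{\nu_1,\dots,\nu_k\}}$. Then $F\ge0$, $\int F\,dP=0$, and $F\ge s(\rho)^k$ outside the balls. Theorem~\ref{thm:lower} gives $\int F\,dQ\le4A\eta$, and the first inequality follows.

Let $F_i$ be the product $F$ without its $i$-th factor, and put
\[
H(x)=F_i(x)-\frac{F(x)}{s(\rho)}=F_i(x)\Bigl(1-\frac{s(|x-\nu_i|)}{s(\rho)}\Bigr).
\]
Outside $B_i$ we have $H\le0$. Inside $B_i$ we have $|x-\nu_j|\le(1+\rho/\epsilon)|\nu_i-\nu_j|$ for $j\neq i$. Concavity of $1-e^{-u}$ gives $s(\lambda t)\le\lambda^2s(t)$ for $\lambda\ge1$, so on $B_i$ we get $H\le F_i\le(1+\rho/\epsilon)^{2k}F_i(\nu_i)\le e^{\epsilon/4}F_i(\nu_i)$. Applying Theorem~\ref{thm:lower} to $F_i$ and to $F$,
\[
\alpha_iF_i(\nu_i)=\int H\,dP\le\int H\,dQ+\frac{8A\eta}{s(\rho)}
\le e^{\epsilon/4}F_i(\nu_i)\,Q(B_i)+\frac\epsilon2\,\amin\,s(\rho)^{k-1}.
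\]
Dividing by $F_i(\nu_i)\ge s(\rho)^{k-1}$ gives $Q(B_i)\ge e^{-\epsilon/4}(1-\epsilon/2)\alpha_i\ge(1-\epsilon)\alpha_i$. Finally,
\[
\alpha_i-\epsilon\le Q(U_i)\le1-\sum_{j\ne i}Q(B_j)\le1-(1-\epsilon)(1-\alpha_i)\le\alpha_i+\epsilon .\qedhere
\]
\end{proof}

The upper bound says that a fine grid contains a good mixture.

\begin{lemma}[Upper bound in $\R^m$]\label{lem:upper}
Let $P=\sum_{i=1}^k\alpha_i\delta_{\nu_i}$ with $|\nu_i|\le\sqrt n$. Then some $\bar Q\in M_G$ has $\|p_{\bar Q}-p_P\|\le kG(1+1/\sigma)$.
\end{lemma}

\begin{proof}
Round the coordinates of $\nu_i$ toward zero to get $z_i\in Z_G$. Round the partial sums $\alpha_1+\dots+\alpha_i$ down to multiples of $1/\lceil1/G\rceil$, and let $\beta_i$ be their successive differences. Then $\bar Q=\sum_i\beta_i\delta_{z_i}\in M_G$ and $|\beta_i-\alpha_i|\le G$. By~\eqref{eq:gram},
\[
\|p_{\bar Q}-p_P\|\le\sum_i|\beta_i-\alpha_i|+\sum_i\alpha_i\|K_{z_i}-K_{\nu_i}\|\le kG+\sqrt m\,G/\sigma .\qedhere
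\]
\end{proof}

We can now prove the main theorem of~\cite{bs}, together with its corollary on the mixing weights.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p$ and $\epsilon$ be as in Section~\ref{sec:outline}, let $\delta\in(0,1)$ and $h=\sigma\eta/(2\sqrt k)$, and suppose that
\begin{equation}\label{eq:sizes}
N\ge\amin^{-(k+2)}\Lambda^{Ck^2}\log(2/\delta),\qquad 0<G\le\amin\,\sigma\,\Lambda^{-Ck}.
\end{equation}
Then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every solution of~\eqref{eq:search} satisfies, after relabelling, $|\hat\mu_i-\mu_i|\le\epsilon$ and $|\hat\alpha_i-\alpha_i|\le\epsilon$ for all $i$.
\item[(b)] So does the output of the greedy search of Section~\ref{sec:greedy}.
\end{enumerate}
Take the least $N$ and the largest $G$ allowed by~\eqref{eq:sizes}. For fixed $k$, the algorithm in (a) runs in time polynomial in $\Lambda$, $1/\sigma$, $1/\amin$ and $\log(2/\delta)$. The algorithm in (b) runs in time\footnote{We count arithmetic operations and evaluations of elementary functions, and charge $O(n^3)$ for diagonalizing a symmetric $n\times n$ matrix.}
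\begin{equation}\label{eq:time}
\sigma^{-k}\,\amin^{-(2k+2)}\,\Lambda^{O(k^2)}\log(2/\delta).
\end{equation}
\end{theorem}

\begin{proof}[Proof of (a)]
Recall that $\eta\ge\amin\Lambda^{-O(k)}$. For $C$ large, \eqref{eq:sizes} therefore implies the hypothesis of Lemma~\ref{lem:svd}, as well as
\[
N\ge32\,\eta^{-2}(2\sqrt k/\eta)^k\log(2/\delta)\qquad\text{and}\qquad kG(1+1/\sigma)\le\eta .
\]
Apply Lemma~\ref{lem:svd}, then Lemma~\ref{lem:kde} of the Appendix conditionally on $V$, and then Lemma~\ref{lem:upper}. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:svd} holds and
\begin{equation}\label{eq:good}
\|\pk-p_P\|\le\eta,\qquad\|p_{\bar Q}-\pk\|\le2\eta\quad\text{for some }\bar Q\in M_G .
\end{equation}
A solution $Q$ of~\eqref{eq:search} then has $\|p_Q-p_P\|\le3\eta$. By Corollary~\ref{cor:mass}, each of the $k$ disjoint balls $B_i$ contains an atom of $Q$. As $Q$ has at most $k$ atoms, $B_i$ contains exactly one, which we label $\hat\nu_i$. Its weight $\hat\alpha_i=Q(B_i)$ is within $\epsilon$ of $\alpha_i$, and $|V\hat\nu_i-\mu_i|\le\rho+\epsilon/2\le\epsilon$.

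The set $M_G$ has at most $(3\sqrt n/G)^{k^2+k}$ elements. For each of them, $\|p_Q-\pk\|^2$ is a sum of $(N+k)^2$ inner products of Gaussians, which are known in closed form. So the running time is polynomial for fixed $k$.
\end{proof}

\noindent{\bf Comparison with the original statement.}
Theorem~4 of~\cite{bs} gives the sample size, grid step and running time as
\[
\mathrm{poly}\Bigl(\bigl(\tfrac{nk^2}{\epsilon}\bigr)^{k^3}\log^k\tfrac2\delta\Bigr),\qquad
\frac{\amin^{4k}}{k^{3/2}}\Bigl(\frac{\epsilon}{8nk^2}\Bigr)^{C_1k^2},\qquad
\frac{k^{3/2}}{(\amin^4\sigma)^k}\Bigl(\frac{n^{3/2}k^{1/2}}{\epsilon}\Bigr)^{C_1k^2},
\]
with $C_1$ independent of $n$ and $k$. These expressions leave implicit the unavoidable dependence of the sample size on $\amin$ and $\sigma$, and of the time on $\delta$ and on large $\sigma$. Theorem~\ref{thm:main} makes it explicit. Our sample size has exponent $O(k^2)$ in place of $O(k^3)$. When $C_1$ is large enough in terms of $\sigma$, the original grid step satisfies~\eqref{eq:sizes}, and \eqref{eq:time} is at most $\log(2/\delta)$ times the original running time, since $2k+2\le4k$.

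That running time is too small for an enumeration of $M_G$, which has at least $G^{-k^2}$ elements when $n\ge k$. Part (b) is included only to attain it. Polynomial learnability is already proved by part (a).

\subsection{Greedy Search over the Grid}\label{sec:greedy}

Corollary~\ref{cor:mass} does not limit the number of atoms of $Q$, so we may choose grid points one at a time. We use the method of Frank and Wolfe~\cite{fw}, in the form known as kernel herding~\cite{cws}. Let $R_0=0$ and $T=\lceil9/\eta^2\rceil$, and for $0\le t<T$ let
\[
z_{t+1}\in\argmin_{z\in Z_G}\langle R_t,K_z\rangle,\qquad R_{t+1}=R_t+K_{z_{t+1}}-\pk .
\]
Put $Q=\frac1T\sum_{t=1}^T\delta_{z_t}$, and write $B(z,r)$ for a closed ball. Call $z_t$ \emph{heavy} if $Q(B(z_t,2\rho))\ge\amin/2$. Choose a maximal set $\{\hat\nu_i\}$ of heavy points with pairwise distances greater than $8\rho$. Return $\hat\mu_i=V\hat\nu_i$ and $\hat\alpha_i=Q(B(\hat\nu_i,4\rho))$.

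\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We work on the same event as in (a). Since $p_{\bar Q}$ is a convex combination of the $K_z$ with $z\in Z_G$, \eqref{eq:good} gives
\[
\langle R_t,K_{z_{t+1}}-\pk\rangle\le\langle R_t,p_{\bar Q}-\pk\rangle\le2\eta\|R_t\| .
\]
Also $\|K_z-\pk\|\le2+\eta\le3$. Hence $\|R_{t+1}\|^2\le(\|R_t\|+2\eta)^2+9$, and by induction $\|R_t\|\le2\eta t+3\sqrt t$. So $\|p_Q-\pk\|=\|R_T\|/T\le3\eta$, whence $\|p_Q-p_P\|\le4\eta$ and Corollary~\ref{cor:mass} applies.

Each $B_i$ has mass at least $\amin/2$, so it contains some $z_t$, and that point is heavy. The mass outside the balls is less than $\amin/2$, so every heavy point is within $3\rho$ of some $\nu_i$. The $\nu_i$ are at least $16\rho$ apart. The heavy points thus form $k$ nonempty groups, of diameter at most $6\rho$ and at distance at least $10\rho$ from each other, and exactly one point $\hat\nu_i$ is chosen from each group. Then $|\hat\mu_i-\mu_i|\le3\rho+\epsilon/2\le\epsilon$. The balls $B(\hat\nu_i,4\rho)\supseteq B_i$ are disjoint, so $|\hat\alpha_i-\alpha_i|\le\epsilon$.

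Step 1 costs $O(Nn^2+n^3)$. Computing $\langle\pk,K_z\rangle$ once and updating $\langle R_t,K_z\rangle$, for all $z\in Z_G$, costs $O(k|Z_G|(N+T))$. The final selection costs $O(kT^2)$. Since $|Z_G|\le(3\sqrt n/G)^k\le(\amin\sigma)^{-k}\Lambda^{O(k^2)}$, $T\le\amin^{-2}\Lambda^{O(k)}$ and $\sigma\le\Lambda$, the total is bounded by~\eqref{eq:time}.
\end{proof}

\subsection{Estimation of Unknown Variance}

The variance is not part of the main theorem, and \cite{bs} estimates it by a separate procedure. We note that Theorem~\ref{thm:lower} identifies it as well. Following Lindsay~\cite{lindsay} (see also~\cite{wy}), we move the excess variance into the mixing measure, which then cannot be concentrated near $k$ points.

\begin{theorem}\label{thm:variance}
Let $P,Q$ be probability measures on $\R^m$, with $Q$ supported on a set $S$ of at most $k$ points, and let $0<\tau<\sigma$. Then
\[
\sigma^2-\tau^2\le32k^3\sigma^2\bigl(2A\,\|P*\phi_{\sigma^2}-Q*\phi_{\tau^2}\|\bigr)^{1/k}.
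\]
\end{theorem}

\begin{proof}
Let $t=\sqrt{\sigma^2-\tau^2}$ and $P'=P*\phi_{t^2}$. Under $P'$ the first coordinate has density at most $1/(2t)$, so a ball of radius $t/(2k)$ has mass at most $1/(2k)$. At least half of the mass of $P'$ is thus farther than $t/(2k)$ from $S$. Apply Theorem~\ref{thm:lower} to $P'$, $Q$ and $S$, with $\tau$ in place of $\sigma$. This replacement increases $s$ and decreases the norm, so
\[
\tfrac12\,s\bigl(t/(2k)\bigr)^k\le A\,\|P*\phi_{\sigma^2}-Q*\phi_{\tau^2}\| .
\]
Finally, $s(t/(2k))\ge t^2/(32k^3\sigma^2)$.
\end{proof}

So if we know only that $\sigma\in[1/L,L]$, where $L\ge2$, it suffices to add a grid coordinate $\tau^2\in[L^{-2},L^2]$ to the search~\eqref{eq:search}. To see this, compute $\eta$ with $L$ in place of $\sigma$, which only decreases it, and take $D=(kL)^{O(k)}$ large enough. The norms defined by different variances in this range agree up to a factor $L^k$. By~\eqref{eq:bias} below, changing the variance of a mixture by $u$ within the range moves it by at most $D\sqrt u$. Put $\eta'=(\eta/D^2)^{2k}$. As in the proof of (a), with $N$, $1/h$ and $1/G$ polynomial for fixed $k$, the minimizer $Q*\phi_{\tau^2}$ is within $\eta'$ of $p_P$. Theorem~\ref{thm:variance}, with the roles of the two mixtures exchanged if $\tau>\sigma$, gives $|\sigma^2-\tau^2|\le D(\eta')^{1/k}\le\eta^2/D^2$. Hence $\|p_Q-p_P\|\le2\eta$, and Corollary~\ref{cor:mass} applies as before. The exponent of $1/\epsilon$ here grows with $k$; we do not claim the $\epsilon^{-2}$ sample bound that \cite{bs} states for its separate variance estimator.

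\appendix
\section*{Appendix}
\section{Finite Sample Bound for the Kernel Density Estimate}

\begin{lemma}\label{lem:kde}
Let $Y_1,\dots,Y_N$ be independent with density $p_P$, let $0<\eta\le1$, and let $0<h\le\sigma\eta/(2\sqrt k)$. If $N\ge32\,\eta^{-2}(\sigma/h)^m\log(2/\delta)$, then $\|\pk-p_P\|\le\eta$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
We have $\E\pk=p_P*\phi_{h^2}=\E\,p_P(\cdot-hW)$, where $W$ is a standard Gaussian vector in $\R^m$. By~\eqref{eq:gram}, for any $h>0$,
\begin{equation}\label{eq:bias}
\|p_P*\phi_{h^2}-p_P\|\le h\,\E|W|/\sigma\le h\sqrt k/\sigma .
\end{equation}
For our $h$ this is at most $\eta/2$.

The function $\pk$ is an average of $N$ independent functions of norm $b=(\sigma/h)^{m/2}$. So $f=\|\pk-\E\pk\|$ satisfies $\E f^2\le b^2/N$, and changing one $Y_t$ changes $f$ by at most $2b/N$. McDiarmid's inequality~\cite{mcdiarmid} states that a function of $N$ independent variables, each of which can change it by at most $c$, exceeds its mean by $u$ with probability at most $e^{-2u^2/(Nc^2)}$. Hence, with probability at least $1-\delta/2$,
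\[
f\le\frac{b}{\sqrt N}\Bigl(1+\sqrt{2\log(2/\delta)}\Bigr)\le2b\sqrt{\frac{2\log(2/\delta)}{N}}\le\frac\eta2 .\qedhere
\]
\end{proof}

\end{document}
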